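# Convergence in the NTK Regime at a Width Independent of the Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for wide neural networks use the smallest eigenvalue of the neural tangent kernel (NTK) twice: in the rate and in the required width. A recently observed scaling law of label-NTK alignment removes it from the rate. We show that alignment also removes it from the width, for analytic activations such as tanh, softplus and GELU. At a width that depends on the number $n$ of inputs, but not on their positions or dimension, gradient descent reaches zero loss and follows the kernel loss curve for all time. Our width is $\exp(\mathrm{poly}(n))$ in the NTK parameterization. It is $\mathrm{poly}(n)$ in the standard parameterization with a wide last hidden layer. In particular, on any given set of inputs, a two-layer network of polynomial width fits a random teacher exactly with high probability. The main step is to show that, near a random initialization, every kernel eigenvalue is stable relative to its own size, however small it is.

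## 1 Introduction

The neural tangent kernel (Jacot et al., 2018) explains why gradient descent fits the training data of a wide network: the kernel barely moves, so the residual evolves almost linearly. Existing proofs make "barely" precise by comparing the movement of the kernel with its smallest eigenvalue $\lambda_{\min}$. They give a rate $\exp(-c\eta\lambda_{\min}t)$ at a width polynomial in $1/\lambda_{\min}$.

Anonymous (2026) identify both dependencies as limitations. They observe that on real data the initial residual $\mathbf r_0$ is aligned with the eigenpairs $(\lambda_i,\mathbf v_i)$ of the NTK matrix $K$, and they deduce a trace formula for the loss:

$$\langle \mathbf v_i,\mathbf r_0\rangle^2\sim\lambda_i\quad\Longrightarrow\quad \mathcal L(\mathbf w_t)\sim\mathrm{tr}[(I-\eta K)^{2t}K].\tag{1}$$

This removes $\lambda_{\min}$ from the rate. Their width, however, still grows as $\lambda_{\min}^{-(6L+4)}$ at depth $L$. Their explanation of alignment rests on pairs of nearly identical inputs, and on such data this width diverges.

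In this paper, we ask: *is there one width, determined by $n$, that suffices for every aligned dataset?* Alignment says that the linearized problem has a nearby solution. It does not say that the linearization stays accurate at the scale of $\lambda_{\min}$. At a fixed width, the first few steps can move the kernel by far more than $\lambda_{\min}$, long before the slowest modes are learned. Nevertheless, the answer is yes.

**Theorem 1.1** (Informal version of Theorems 4.3 and 4.4)**.** *Consider a tanh, softplus or GELU network of fixed depth, and any $n$ distinct inputs in the unit ball. Suppose that the initial residual is aligned with the kernel. Then gradient descent converges to zero loss, follows the kernel loss curve at all times, and preserves every kernel eigenvalue up to a small relative error, in both of these settings:*

- *the NTK parameterization, at width $\exp(\mathrm{poly}(n))$;*
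- *the standard parameterization, with last hidden layer of width $\mathrm{poly}(n)$. The kernel is then the output-layer block of the NTK.*

**Summary of Contributions.**

- We show that all the ill-conditioning caused by the positions of the inputs is captured, up to a factor $\exp(\mathrm{poly}(n))$, by one norm that does not depend on the weights.
- We prove that near a Gaussian initialization the feature matrix changes only by well-conditioned left and right factors, with polynomial bounds for every dataset.
- We deduce global convergence at widths free of $\lambda_{\min}$ and of any separation parameter. We also verify the alignment condition for smooth labels and for random teachers.

### 1.1 Related Work

**Global convergence of wide networks:** For the squared loss, the known widths grow with $1/\lambda_{\min}$ or with the inverse separation of the inputs (Du et al., 2019; Allen-Zhu et al., 2019; Oymak & Soltanolkotabi, 2020; Liu et al., 2022). Nguyen (2021) is closest to our second setting. That work treats ReLU networks in the standard parameterization with a wide last hidden layer, and needs width of order $n^2/\lambda_{\min}^2$ for two layers. Other analyses avoid $\lambda_{\min}$ by stopping at a positive loss, with a width that diverges as that loss tends to zero (Daniely, 2017; Su & Yang, 2019; Ji & Telgarsky, 2020). Others adapt the learning rates or the initialization (Kawaguchi & Huang, 2019; Chatterjee, 2022). We know of no earlier zero-loss guarantee for plain gradient descent from a standard Gaussian initialization whose width is uniform over input sets.

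**NTK alignment:** The quantity $\mathbf y^\top K^{-1}\mathbf y$ behind our alignment condition is the complexity measure of Arora et al. (2019). The law (1) is due to Anonymous (2026); see also Marreddy & Liu (2026).

**Tools:** Lemma A.2 is a version of the slow-growth lemma of Kelley & Meka (2021), and we prove it by the rotation argument of Kane (2013). Multiplicative perturbations of singular values are classical (Eisenstat & Ipsen, 1995), as are affine-invariant conditions on Jacobians (Deuflhard et al., 1998). Polynomials are known to govern smooth kernel matrices on clustered points (Barthelmé & Usevich, 2021). Gupta et al. (2021) bound the path length of gradient descent on quadratics without the condition number. Wang (2026) uses analyticity of networks for almost-sure nondegeneracy. We need quantitative bounds that are uniform in the data.

## 2 Preliminaries

The inputs $\mathbf x_1,\dots,\mathbf x_n$, with $n\ge2$, are distinct points of the unit ball of $\mathbb R^d$. The labels $\mathbf y\in\mathbb R^n$ are fixed before initialization. We write $\mathbf r=\mathbf f-\mathbf y$ for the residual, $\mathcal L=\frac12\|\mathbf r\|^2$ for the loss, $J$ for the Jacobian of $\mathbf f$ in the parameters $\mathbf w$, and $K=JJ^\top$.

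**Assumption 2.1.** The activation $\sigma$ is real on $\mathbb R$ and is not affine. For some $s\in(0,1]$, it is holomorphic with bounded derivative on
$$\Omega_s=\{z\in\mathbb C:|\mathrm{Im}\,z|<s(1+|\mathrm{Re}\,z|)\}.$$

This covers tanh, sigmoid, erf, softplus, SiLU and GELU. The network has $L$ hidden layers, and all parameters are trained. The first layer is $\mathbf h^1=\sigma(W_1\mathbf x+\mathbf b_1)$. The parameters are initialized independently, and the entries of $W_1$ and of all biases are $N(0,1)$.

**NTK parameterization.** All hidden layers have width $m$, and all weights are $N(0,1)$. We set $\mathbf h^l=\sigma(m^{-1/2}W_l\mathbf h^{l-1}+\mathbf b_l)$ for $l\ge2$ and $f=m^{-1/2}\mathbf a^\top\mathbf h^L$. The step size is $\eta$.

**Standard parameterization.** The first $L-1$ hidden layers have width $k\ge n$, and the last has width $m$. If $L=1$, put $k=n$. We set $\mathbf h^l=\sigma(W_l\mathbf h^{l-1}+\mathbf b_l)$ and $f=\mathbf a^\top\mathbf h^L$. The entries of $W_l$ for $l\ge2$ are $N(0,1/k)$, and those of $\mathbf a$ are $N(0,1/m)$. Since $K$ is now of order $m$, we write the step size, common to all layers, as $\eta/m$.

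Let $\theta$ collect the hidden parameters, and let $\Phi(\theta)\in\mathbb R^{n\times m}$ have rows $\mathbf h^L(\mathbf x_j)$. The normalized output-layer block of the NTK is $G=\Phi\Phi^\top/m$. A kernel written without an argument is taken at initialization.

Constants $C$ depend only on $\sigma$ and $L$ and may change between occurrences. Matrix norms are operator norms unless marked $F$. We write $\partial_u$ for the derivative in a unit direction $u$. The part of $W_1$ orthogonal to the inputs neither matters nor moves, so by rotation invariance we assume $d\le n$. Finally, $\mathcal X_\rho\subset\mathbb C^d$ is the set of points at distance less than $\rho$ from the real unit ball.

## 3 Relative Stability of the NTK Spectrum

In this section, we show that small eigenvalues move only in proportion to their size.

**Dataset with two data points.** Let $\|\mathbf x_1-\mathbf x_2\|=\Delta\ll1$. The small singular value of $J$ comes from the row difference $\nabla f(\mathbf x_1)-\nabla f(\mathbf x_2)$. This equals $\Delta$ times an averaged input derivative of $\nabla f$. Its change during training carries the same factor $\Delta$. An argument through Weyl's inequality misses this cancellation.

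**Dataset with multiple data points.** A general dataset may have nested clusters, or lie close to an algebraic variety. We handle all cases with the *moment norm*

$$\|\mathbf c\|_*^2=\sum_{l=0}^{n-1}\Big\|\sum_{j=1}^nc_j\mathbf x_j^{\otimes l}\Big\|_F^2,\qquad\mathbf c\in\mathbb R^n.$$

It is a norm because polynomials of degree $n-1$ interpolate arbitrary values at $n$ distinct points. Write $\|\mathbf c\|_*=\|S\mathbf c\|$ with $S\succ0$.

**Lemma 3.1.** *Let $F$ be a scalar or vector function on the unit ball. Suppose its partial derivatives of each order $0\le l<n$ are continuous and bounded in norm by $l!A^l$, where $A\ge1$. Then $\|\sum_jc_jF(\mathbf x_j)\|\le(2\sqrt nA)^n\|\mathbf c\|_*$. In particular, if $F$ is holomorphic on $\mathcal X_\rho$ with $\rho\le1$, then*
$$\Big\|\sum_jc_jF(\mathbf x_j)\Big\|\le(2n/\rho)^n\,\|\mathbf c\|_*\sup_{\mathcal X_\rho}\|F\|.$$

**Lemma 3.2.** *Let $\nu\ge1$ and $\delta\in(0,\frac12]$. Draw $n$ independent neurons with $\omega_i\sim N(0,\nu^2I)$ and $b_i\sim N(0,1)$. In any input dimension, with probability at least $1-\delta$,*
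$$\sum_{i=1}^n\Big(\sum_jc_j\sigma(\omega_i^\top\mathbf x_j+b_i)\Big)^2\ge e^{-(n\nu/\delta)^C}\|\mathbf c\|_*^2\qquad\text{for all }\mathbf c.$$

The inputs enter both bounds only through $\|\mathbf c\|_*$, which cancels when the bounds are compared.

**Theorem 3.3.** *Consider the NTK parameterization. Let $R\ge1$, $\gamma,\delta\in(0,\frac12]$ and $\log m\ge(n+\log\frac R{\gamma\delta})^C$. With probability at least $1-\delta$, for all $\mathbf c$ and all $\|\mathbf w-\mathbf w_0\|\le R$,*
$$\mathbf c^\top K\mathbf c\ge\mathbf c^\top G\mathbf c\ge e^{-n^C}\|\mathbf c\|_*^2,\qquad\|(J(\mathbf w)-J(\mathbf w_0))^\top\mathbf c\|\le\gamma\|J(\mathbf w_0)^\top\mathbf c\|.$$

Here the exponential gap between the two lemmas is paid for in width. The next theorem pays only for its logarithm, which becomes the degree of a polynomial approximation to the network.

**Theorem 3.4.** *Consider the standard parameterization with $m\ge n$ and $\delta\in(0,\frac12]$. Let $\kappa=(k\log(2m)/\delta)^C$ and $\mathcal B=\{\theta:\|\theta-\theta_0\|\le1/\kappa\}$. Let $\beta=\|\Phi(\theta_0)^+\mathbf r_0\|+m^{-1/2}$. With probability at least $1-\delta$, the following hold for all $\theta\in\mathcal B$ and all unit $u$.*

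1. *$\Phi$ has rank $n$, and $\partial_u\Phi=X\Phi+\Phi Y$ for some matrices with $\|X\|,\|Y\|\le\kappa$.*
2. *There is a smooth map $\mathbf g:\mathcal B\to\mathbb R^m$ with $\Phi\mathbf g=\Phi\mathbf a_0-\mathbf y$, $\|\mathbf g\|\le C\beta$ and $\|\partial_u\mathbf g\|\le\kappa\beta$.*
3. *If $\Phi(\theta)\mathbf a=\mathbf y$, then $\|\Phi(\theta_0)^+\mathbf r_0\|\le C(\|\mathbf a-\mathbf a_0\|+1/m)$.*

Appendices A.1–A.4 prove these four results. Part 1 gives $\Phi(\theta+hu)=(I+hX)\Phi(\theta)(I+hY)+O(h^2)$. Integrating along a segment, we obtain

$$|\log\lambda_i(G(\theta))-\log\lambda_i(G)|\le4\kappa\|\theta-\theta_0\|,\qquad i\in[n],\ \theta\in\mathcal B.\tag{2}$$

## 4 Convergence at a Data-Independent Width

### 4.1 Limitation of Existing Width Bounds

A condition such as $m\ge1/\lambda_{\min}$ fails at any given width once two inputs are close enough. For analytic activations it is costly even on well-spread data.

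To see this, take $L=1$, fix $d$ and let $n$ be large. By a dimension count, some unit vector $\mathbf c$ annihilates, on the inputs, all polynomials up to a degree of order $n^{1/d}$. With high probability all pre-activations are $O(\sqrt{\log m})$. Chebyshev approximation of $\sigma$ and $\sigma'$, as in (8) below, then gives
$$\lambda_{\min}\le n(\log m)^{O(1)}\exp\big(-\Omega(n^{1/d}/\sqrt{\log m})\big)$$
for the normalized kernels. In fixed dimension, the condition therefore fails at polynomial width on *every* large dataset.

### 4.2 Alignment Removes the Smallest Eigenvalue

Let $\Theta$ stand for $K$ or $G$, with initial eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its trace curve is $\mathcal T(t)=\mathrm{tr}[(I-\eta\Theta)^{2t}\Theta]$. Fix $B\ge1$ and $\varepsilon,\delta\in(0,\frac12]$.

**Condition 4.1** (Alignment)**.** $\mathbf r_0^\top\Theta^{-1}\mathbf r_0\le B^2$.

The upper half of the scaling law, $\langle\mathbf v_i,\mathbf r_0\rangle^2\le c_+\lambda_i$, implies this condition whenever $B^2\ge c_+n$.

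**Definition 4.2.** Gradient descent *$\varepsilon$-follows* $\Theta$ if its iterates converge and, for all $t\ge0$ and $i\in[n]$,
$$\Big|\mathcal L(\mathbf w_t)-\tfrac12\|(I-\eta\Theta)^t\mathbf r_0\|^2\Big|\le\varepsilon\,\mathcal T((1-\varepsilon)t),\qquad|\lambda_i(\Theta(\mathbf w_t))-\lambda_i|\le\varepsilon\lambda_i.$$

The error term tends to zero, so the limit $\mathbf w_\infty$ has zero loss.

**Theorem 4.3.** *Consider the NTK parameterization with*
$$\log m\ge\Big(n+\log\frac B{\varepsilon\delta}\Big)^C.$$
*With probability at least $1-\delta$, $K\succ0$ and the following holds. If $K$ satisfies Condition 4.1, then gradient descent $\varepsilon$-follows $K$ for every $0<\eta\le1/(2\lambda_1)$.*

**Theorem 4.4.** *Consider the standard parameterization with*
$$m\ge\Big(\frac{kB}{\varepsilon\delta}\Big)^C.$$
*With probability at least $1-\delta$, $G\succ0$ and the following holds. If $G$ satisfies Condition 4.1, then gradient descent $\varepsilon$-follows $G$ for every $0<\eta\le1/(2\lambda_1)$. The full NTK of the trained network then satisfies $|\lambda_i(K(\mathbf w_\infty)/m)-\lambda_i|\le\varepsilon\lambda_i$ for all $i$.*

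The proofs are in Appendices A.5–A.7. Under the two-sided law $c_-\lambda_i\le\langle\mathbf v_i,\mathbf r_0\rangle^2\le c_+\lambda_i$, both theorems give

$$\tfrac{c_-}2\mathcal T(t)-\varepsilon\mathcal T((1-\varepsilon)t)\le\mathcal L(\mathbf w_t)\le\tfrac{c_+}2\mathcal T(t)+\varepsilon\mathcal T((1-\varepsilon)t).$$

This is the trace bound of Anonymous (2026, Theorem 5.4), with no $\lambda_{\min}$ in the width and with a decaying error in place of a constant one.

**Remark 4.5.** Alignment is necessary for reaching zero loss near the initialization. On the event of Theorem 3.3, a zero-loss point within distance $R$ forces $\mathbf r_0^\top K^{-1}\mathbf r_0\le(1+\gamma)^2R^2$, because $K^{-1/2}\mathbf r$ is $(1+\gamma)$-Lipschitz there. Theorem 3.4(3) is the corresponding statement for $G$.

For two natural classes of labels, alignment need not be assumed.

**Corollary 4.6.** *Fix any $n$ distinct inputs in the unit ball of any dimension. In each case below, with probability at least $1-\delta$, gradient descent $\varepsilon$-follows the kernel of Theorem 4.3 or 4.4, respectively, and so converges to zero loss.*

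1. *(Smooth labels.) The parameterization is NTK, and $y_j=F(\mathbf x_j)$ with $F\in C^{n-1}$ and $\|D^lF\|\le l!A^{l+1}$ on the ball for $0\le l<n$, where $A\ge1$. The width satisfies $\log m\ge(n+\log\frac A{\varepsilon\delta})^C$.*
2. *(Random teacher.) The parameterization is standard, $L=1$, and $y_j=\sum_{i=1}^N\alpha_i\sigma(\omega_i^\top\mathbf x_j+b_i)$. Here $\|\alpha\|\le1$, and the $(\omega_i,b_i)$ are independent standard Gaussians, independent of the initialization. The width satisfies $m\ge(nN/\varepsilon\delta)^C$.*

See Appendix A.8 for the proof.

## 5 Conclusion and Discussion

For analytic activations, the width needed in the NTK regime is controlled by the sample size and the alignment of the residual. Nearly degenerate inputs make some eigenvalues tiny, but they make the movement of those eigenvalues equally tiny. Such inputs slow down the last stage of training and require no extra neurons.

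**Limitation.** The exponents $C$ depend on the depth and the activation and are not optimized. The proofs use analyticity and biases, and do not cover ReLU. The polynomial bound needs a last hidden layer much wider than the others. It describes the loss through $G$, whose spectrum we match to the full NTK at the end of training but not at initialization. We do not know whether polynomial width suffices in the NTK parameterization.

## A Omitted Proofs

Where several events are intersected, we show that the failure probability is at most $C\delta$. Rescaling $\delta$ gives the stated results.

### A.1 Proof of Lemma 3.1

Pairing with a unit vector reduces the claim to scalar $F$. We use Kergin interpolation (Kergin, 1980; Micchelli & Milman, 1980): for $F\in C^{n-1}$ on a convex set containing the inputs, the polynomial
$$\sum_{l=0}^{n-1}T_l[\mathbf x-\mathbf x_1,\dots,\mathbf x-\mathbf x_l],\qquad T_l=\frac1{l!}\,\mathbb E\,D^lF\Big(\sum_{i=1}^{l+1}t_i\mathbf x_i\Big),$$
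agrees with $F$ at every $\mathbf x_j$. Here $(t_i)$ is uniform on the probability simplex.

Since $d\le n$, we have $\|T_l\|_F\le(\sqrt nA)^l$. The $l$-th summand expands into $2^l$ terms $\langle T',\mathbf x^{\otimes i}\rangle$ with $i\le l$ and $\|T'\|_F\le\|T_l\|_F$. Hence $|\sum_jc_jF(\mathbf x_j)|\le\sum_{l<n}(2\sqrt nA)^l\|\mathbf c\|_*$, which gives the first claim. For holomorphic $F$ bounded by $1$, Cauchy's estimate on polydiscs allows $A=\sqrt n/\rho$. □

### A.2 Proof of Lemma 3.2

**Lemma A.1.** *Let $R\ge1$ and $s'\in(0,1]$. If $\varphi$ is holomorphic and $|\varphi|\le1$ on $\Omega_{s'}\cap\{|z|<2R\}$, then*
$$\int_{-R}^R\log\frac1{|\varphi|}\le(2R)^{C(s')}\min_{[-R,R]}\log\frac1{|\varphi|}.$$

*Proof.* Assume $\varphi\not\equiv0$. For $x\in[-R,R]$, put $r=s'(1+|x|)/4$ and $I=[x-r,x+r]$. The disc $D(x,2r)$ lies in the domain. By Blaschke factorization on this disc, $\log(1/|\varphi|)$ is a nonnegative harmonic function plus a sum of Green functions.

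The average of each summand over $I$ is at most an absolute constant times its minimum over $I$. If the summand has no pole in $D(x,3r/2)$, this is Harnack's inequality. Otherwise it is a Green function that is bounded below on $I$ and has bounded average, since its singularity is logarithmic. The same inequality therefore holds for the sum.

Cover $[-R,R]$ by a chain of $O_{s'}(\log2R)$ such intervals, with neighbors overlapping in a fixed fraction of each. The minimum over one interval is at most the average over the overlap. So the averages grow by at most a constant factor per step, starting from the interval that contains the minimizer. □

We may restrict to the span of the inputs, so $d\le n$. Fix $\|\mathbf c\|_*=1$. For $\mathbf p=(\omega,b)$, put $h(\mathbf p)=\sum_jc_j\sigma(\omega^\top\mathbf x_j+b)$. We use that $|\sigma(z)|\le C(1+|z|)$ on $\Omega_s$, and that $\Omega_s$ contains the $s/4$-neighborhood of $\Omega_{s/2}$.

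**Step 1: for each $l<n$, some $b_*\in[-1,1]$ has $|\sigma^{(l)}(b_*)|\ge e^{-n^C}$.** This is clear for $l\le1$. Let $l\ge2$, and let $c_0>0$ be the oscillation of $\sigma'$ on $[-1,1]$.

Suppose $R\ge1$ and $R^{l-1}\max_{[-R,R]}|\sigma^{(l)}|\le c_0/4$. Then the Taylor polynomial of $\sigma'$ of degree $l-2$ is bounded by $C$ on $[-R,R]$ and oscillates by at least $c_0/2$ on $[-1,1]$. Markov's polynomial inequality bounds its derivative by $Cl^2/R$. This is a contradiction for $R=C'l^2$ with $C'$ large.

For this $R$, therefore, $\max_{[-R,R]}|\sigma^{(l)}|\ge c_0R^{1-l}/4$. Cauchy's estimate gives $|\sigma^{(l)}|\le(Cl)^l$ on $\Omega_{s/2}$. Apply Lemma A.1 to $\sigma^{(l)}/(Cl)^l$ and restrict the integral to $[-1,1]$.

**Step 2: an upper bound along lines.** Let $\mathbf p_*=(\omega_*,b_*)$ and $\mathbf q$ be real, with $\|\omega_*\|,|b_*|\le1$ and $\|\mathbf q\|\le\frac12$. For $R\ge1$, we claim that

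$$|h(\mathbf p_*+z\mathbf q)|\le(CnR)^{n+1}\qquad\text{on }\Omega_{s/6}\cap\{|z|<2R\}.\tag{3}$$

For real $\mathbf x$ in the unit ball, the argument of $\sigma$ is $\zeta=\zeta_0+\zeta_1z$, with real $|\zeta_0|\le2$ and $|\zeta_1|\le1$. Thus $|\mathrm{Im}\,\zeta|<\frac s6(3+|\mathrm{Re}\,\zeta|)$, and $\zeta\in\Omega_{s/2}$. For $\mathbf x\in\mathcal X_{s/(8R)}$, the argument stays in $\Omega_s$ and has modulus at most $CR$. Lemma 3.1 gives (3).

**Step 3: one point where $h$ is not small.** Some $\mathsf M_l=\sum_jc_j\mathbf x_j^{\otimes l}$ with $l<n$ has Frobenius norm at least $n^{-1/2}$. By polarization, some unit vector $u$ has $|\langle\mathsf M_l,u^{\otimes l}\rangle|\ge e^{-l}n^{-(l+1)/2}$. With $b_*$ from Step 1, put $\varphi(z)=h(zu/2,b_*)$. Then
$$|\varphi^{(l)}(0)|=2^{-l}\,|\sigma^{(l)}(b_*)|\,|\langle\mathsf M_l,u^{\otimes l}\rangle|\ge e^{-n^C}.$$

By (3) and Cauchy's estimate, $|\varphi^{(l+1)}|\le e^{n^C}$ on $[0,1]$. For $\tau=e^{-n^{C'}}$ with $C'$ large, the $l$-th forward difference at $0$ with step $\tau$ thus has modulus at least $\frac12\tau^le^{-n^C}$. One of its nodes gives a point $\mathbf p_*$ as in Step 2 with $|h(\mathbf p_*)|\ge e^{-n^{C''}}$.

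**Step 4: a random point.** Put $Q=n\nu/\delta$, and let $\mathbf p$ be a random neuron. Except with probability $\delta/(3n)$, we have $\|\mathbf p-\mathbf p_*\|\le R/4$ with $R=Q^C$. In that case, (3) and Lemma A.1 with $\mathbf q=2(\mathbf p-\mathbf p_*)/R$ give
$$\int_1^2\log_+\frac1{|h(\mathbf p_*+t(\mathbf p-\mathbf p_*))|}\,dt\le Q^C.$$

Draw $t$ uniformly from $[1,1+\delta/(Cn^2)]$. By Markov's inequality, the integrand is at most $Q^{C'}$ except with probability $\delta/(3n)$. For each such $t$, the Gaussian vectors $\mathbf p_*+t(\mathbf p-\mathbf p_*)$ and $\mathbf p$ have relative entropy at most $Cn(t-1)^2$. By Pinsker's inequality, their total variation distance is at most $\delta/(3n)$. Hence

$$\mathbb P\big(|h(\mathbf p)|<e^{-Q^C}\big)\le\delta/n.\tag{4}$$

**Step 5: all $\mathbf c$ at once.** Let $\Psi$ be $S^{-1}$ times the $n\times n$ feature matrix. Its columns are independent. Condition on all columns but one, choose a unit normal $v$ to them, and apply (4) to $\mathbf c=S^{-1}v$. With probability at least $1-\delta$, every column is at distance at least $e^{-Q^C}$ from the span of the others. The row norms of $\Psi^{-1}$ are the inverses of these distances, so $\|\Psi^{-1}\|\le\sqrt n\,e^{Q^C}$. □

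**Passing through layers.** Let $\Phi_l$ be the feature matrix of layer $l$. Suppose it has rank $n$ and rows of norm at most $R$. The rows divided by $R$ are distinct points of a unit ball. Keeping only the first-order moment, their moment norm satisfies

$$\|\mathbf c\|_*'\ge\|\Phi_l^\top\mathbf c\|/R.\tag{5}$$

Lemma 3.2 can therefore be applied to each layer in turn, conditionally on the earlier ones.

### A.3 Proof of Theorem 3.3

The width condition gives $m\ge\max(n,R^2,1/\delta)$. With the required probability, all $\|W_l\|$, $\|\mathbf b_l\|$ and $\|\mathbf a\|$ are at most $3\sqrt m$ initially, hence at most $4\sqrt m$ on the ball.

**Lower bound.** Split each layer into $\lfloor m/n\rfloor$ groups of $n$ neurons. The hidden feature vectors have norm at most $C\sqrt m$. So Lemma 3.2 applies to each group with $1\le\nu\le C$ and failure probability $\frac12$. At least $m/(8n)$ groups succeed, except with probability $e^{-m/(Cn)}$. Iterating (5) gives $\mathbf c^\top G\mathbf c\ge e^{-n^C}\|\mathbf c\|_*^2$. Also $K\succeq G$.

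**Upper bound.** We run the usual linearization argument (Liu et al., 2020) for complex inputs. Let $\mathbf z^l$ be the pre-activations. Call $\rho\le1$ *good up to $l$* if all coordinates of $\mathbf z^1,\dots,\mathbf z^l$ lie in the strip $|\mathrm{Im}\,z|\le s/2$, for all $\mathbf x\in\mathcal X_\rho$ and all $\mathbf w$ in the ball. On this strip, $\sigma'$ and $\sigma''$ are bounded. Write $\Delta$ for the change from $\mathbf w_0$ to $\mathbf w$.

Suppose $\rho$ is good up to $l-1$. The forward recursion gives $\|\mathbf z^l\|\le C\sqrt m$ and $\|\Delta\mathbf z^l\|\le CR$ on $\mathcal X_\rho$. Given the earlier layers, each coordinate of $\mathbf z^l(\mathbf w_0;\mathbf x)$ has centered Gaussian real and imaginary parts of variance at most $C$. By Cauchy's estimate, it is $C\sqrt m/\rho$-Lipschitz on $\mathcal X_{\rho/2}$. A union bound over the coordinates and a net of $(C\sqrt m/\rho)^{2n}$ points gives, on $\mathcal X_{\rho/2}$,
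$$\|\mathbf z^l(\mathbf w;\mathbf x)\|_\infty\le Q_l:=C\big(R+\sqrt{n\log(m/\rho)}\big).$$

Since $\mathbf z^l$ is real for real $\mathbf x$, the Schwarz lemma shows that $s\rho/(8Q_l)$ is good up to $l$. Starting from $\rho=1$, we find that $\rho=Q^{-C}$ is good up to $L$, where $Q=nR\log m$.

The backward vectors are
$$\mathbf p^L=\mathbf a/\sqrt m,\qquad\mathbf q^l=\sigma'(\mathbf z^l)\odot\mathbf p^l,\qquad\mathbf p^{l-1}=W_l^\top\mathbf q^l/\sqrt m.$$
All have norm at most $C$. Given the hidden layers, each coordinate of $\mathbf p^l(\mathbf w_0;\mathbf x)$ is a centered Gaussian of variance at most $C/m$. The same net argument gives $\|\mathbf p^l(\mathbf w_0;\mathbf x)\|_\infty\le Q^C/\sqrt m$ on $\mathcal X_{\rho/2}$. Hence $\|\Delta\mathbf p^L\|\le R/\sqrt m$ and
$$\|\Delta\mathbf q^l\|\le Q^C/\sqrt m+C\|\Delta\mathbf p^l\|,\qquad\|\Delta\mathbf p^{l-1}\|\le C\|\Delta\mathbf q^l\|+CR/\sqrt m.$$

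The blocks of $\nabla f$ are $\mathbf q^l$, $\mathbf q^1\mathbf x^\top$, $\mathbf q^l(\mathbf h^{l-1})^\top/\sqrt m$ and $\mathbf h^L/\sqrt m$. So $\|\Delta\nabla f\|\le Q^C/\sqrt m$ on $\mathcal X_{\rho/2}$. Lemma 3.1 and the lower bound give
$$\|\Delta J^\top\mathbf c\|\le\frac{Q^{Cn}}{\sqrt m}\|\mathbf c\|_*\le\frac{Q^{Cn}e^{n^C}}{\sqrt m}\|J(\mathbf w_0)^\top\mathbf c\|.$$
The last factor is at most $\gamma$ under the width condition. □

### A.4 Proof of Theorem 3.4

**Lemma A.2.** *Let $F$ be a polynomial map of degree at most $N$ between Euclidean spaces, and let $\xi$ be standard Gaussian. Put $\kappa_0=CN^4/\delta^2$. With probability at least $1-\delta$, $\|\partial_uF\|\le\kappa_0\|F\|$ for all unit $u$, at every point within $1/\kappa_0$ of $\xi$.*

*Proof.* Assume $F\not\equiv0$. With independent standard Gaussians $\xi'$ and $\zeta$, put $\psi(t)=\langle\zeta,F(\xi\cos t+\xi'\sin t)\rangle$. Almost surely, this is a nonzero trigonometric polynomial of degree at most $N$. Factoring it gives $|\psi'/\psi|\le N+\sum_j|e^{it}-z_j|^{-1}$, with at most $2N$ roots $z_j$. So the average of $|\psi'/\psi|^{1/2}$ over a period is at most $CN$. By stationarity, $\mathbb E|\psi'(0)/\psi(0)|^{1/2}\le CN$.

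Condition on $\xi$. Then $\psi'(0)=\zeta^\top DF(\xi)\xi'$ has second moment $\|DF\|_F^2$ and fourth moment at most $9\|DF\|_F^4$. By the Paley–Zygmund inequality, $|\psi'(0)|\ge\frac12\|DF\|_F$ with probability at least $\frac1{16}$. Also $|\psi(0)|\le6\|F\|$ except with probability $\frac1{36}$. Therefore $\mathbb E(\|DF(\xi)\|_F/\|F(\xi)\|)^{1/2}\le CN$.

Apply this to each nonzero map $D^jF$ with $j<N$, and take a union bound. With probability at least $1-\delta$, we have $\|D^jF(\xi)\|_F\le(\kappa_0/4)^j\|F(\xi)\|$ for all $j$. On the stated ball, Taylor expansion gives $\|F\|\ge(2-e^{1/4})\|F(\xi)\|$ and $\|\partial_uF\|\le\frac{\kappa_0}4e^{1/4}\|F(\xi)\|$. □

Let $\wedge^j\Phi$ denote the vector of all $j\times j$ minors of $\Phi$.

**Lemma A.3.** *Suppose that at some point $\Phi\in\mathbb R^{n\times m}$ has rank $n$ and $\|\partial_u\wedge^j\Phi\|\le\kappa_0\|\wedge^j\Phi\|$ for all $j\in[n]$. Then $\partial_u\Phi=X\Phi+\Phi Y$ with $\|X\|_F^2+\|Y\|_F^2\le4n\kappa_0^2$.*

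*Proof.* The statement is invariant under fixed orthogonal changes of basis. So let $\Phi$ be diagonal at this point, with entries $\mu_1\ge\dots\ge\mu_n>0$. Put $\mu_j=0$ for $j>n$ and $E=\partial_u\Phi$.

Fix $\zeta>0$ and let $\Pi=\prod_l(1+\mu_l^2/\zeta)$. Give each minor of size $j$ the weight $\zeta^{-j}/\Pi$. The weighted sum of the squared minors is at most $1$. So the weighted sum of their squared derivatives is at most $\kappa_0^2$. We keep two kinds of terms.

- For $i\ne j$ and $I\subseteq[n]\setminus\{i,j\}$, the minor with rows $I\cup\{i\}$ and columns $I\cup\{j\}$ has derivative $\pm E_{ij}\prod_{l\in I}\mu_l$. Summing over $I$ contributes $\zeta E_{ij}^2/((\zeta+\mu_i^2)(\zeta+\mu_j^2))$.
- The principal minors contribute $\mathbb E(\sum_{i\in I}E_{ii}/\mu_i)^2$, where $I$ contains each $i$ independently with probability $\mu_i^2/(\zeta+\mu_i^2)$. This is at least the variance, $\sum_i\zeta E_{ii}^2/(\zeta+\mu_i^2)^2$.

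Together these give

$$\sum_{i,j}\frac{\zeta E_{ij}^2}{(\zeta+\mu_i^2)(\zeta+\mu_j^2)}\le\kappa_0^2.\tag{6}$$

Taking $\zeta=\mu_l^2$ in (6) yields

$$\sum_{\min(i,j)=l}E_{ij}^2/\mu_l^2\le4\kappa_0^2.\tag{7}$$

Set $X_{ij}=E_{ij}/\mu_j$ for $j<i\le n$, and $Y_{ij}=E_{ij}/\mu_i$ for $i\le\min(j,n)$. Let all other entries be zero, and sum (7) over $l$. □

We now prove the theorem. Put $Q=k\log(2m)/\delta$.

**Step 1: a polynomial network.** With the required probability, every initial hidden parameter is at most $CQ$ in modulus and $\|\mathbf a_0\|\le Q$. Each hidden neuron has at most $k+1$ parameters. Induction over the layers gives deterministic $1\le R,1/\rho\le Q^C$ with the following property. For $\mathbf x\in\mathcal X_\rho$ and complex $\theta$ with $\|\theta-\theta_0\|\le2\rho$, every pre-activation satisfies $|\mathrm{Re}\,z|\le R/2$ and $|\mathrm{Im}\,z|\le s/4$.

The function $\sigma$ is holomorphic and bounded by $CR$ inside the ellipse with foci $\pm2R$ and semi-minor axis $s$. The confocal ellipse with semi-minor axis $3s/4$ contains the rectangle $|\mathrm{Re}\,z|\le R$, $|\mathrm{Im}\,z|\le s/2$. On this rectangle, the Chebyshev truncation $\tilde\sigma$ of degree $D$ therefore satisfies

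$$|\sigma-\tilde\sigma|\le CR^2e^{-D/(CR)}.\tag{8}$$

Choose the least $D$ for which this bound is at most $\tau$, where $\tau\le Q^{-C}$ is fixed below. Let $\tilde\Phi$ be the feature matrix of the network with $\tilde\sigma$ in place of $\sigma$. By induction over the layers, its pre-activations stay in the rectangle, and each neuron's output changes by at most $Q^C\tau$ on the complex domain above.

Put $\Psi=S^{-1}\Phi$ and $\tilde\Psi=S^{-1}\tilde\Phi$. Apply Lemma 3.1 in $\mathbf x$ and Cauchy's estimate in $\theta$. For real $\theta$ with $\|\theta-\theta_0\|\le\rho$, we get
$$\|\tilde\Psi\|,\ \|\partial_u\tilde\Psi\|\le e^\Gamma,\qquad\|\Psi-\tilde\Psi\|,\ \|\partial_u(\Psi-\tilde\Psi)\|\le\tau e^\Gamma.$$
Here $\Gamma=Q^C$ **does not depend on $\tau$**.

Enlarge $\Gamma$ so that $e^\Gamma\ge mQ$. By Lemma 3.2 and (5), with $1\le\nu\le Q^C$, we may also assume that the least singular value of $\Psi(\theta_0)$ is at least $2e^{-\Gamma}$. Now fix $\tau=e^{-10n\Gamma}$. Then $\tilde\Phi$ is a deterministic polynomial map of $\theta$, of degree at most $Q^C$.

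**Step 2: stability of the minors.** Condition on $\mathbf a_0$ and apply Lemma A.2 to the $n+2$ polynomial maps

$$\wedge^j\tilde\Phi\quad(j\in[n]),\qquad\det(\tilde\Phi\tilde\Phi^\top),\qquad\tilde\Phi^\top\mathrm{adj}(\tilde\Phi\tilde\Phi^\top)(\tilde\Phi\mathbf a_0-\mathbf y).\tag{9}$$

Standardizing the coordinates of $\theta_0$ costs a factor of at most $\sqrt k$. We obtain $\kappa_0=Q^C\ge1/\rho$ such that each map $F$ in (9) satisfies $\|\partial_uF\|\le\kappa_0\|F\|$ within distance $1/\kappa_0$ of $\theta_0$. On this ball, $\|F\|$ stays within a factor $e$ of its initial value.

The product of the singular values of $\tilde\Psi$ equals $\|\wedge^n\tilde\Phi\|/\det S$, so it stays above $e^{-n\Gamma-1}$. Hence $\tilde\Psi$ has rank $n$ and $\|\tilde\Psi^+\|\le e^{2n\Gamma}$. Put $Z=\tilde\Psi^+(\Psi-\tilde\Psi)$. Since $\|\partial_u\tilde\Psi^+\|\le3\|\tilde\Psi^+\|^2\|\partial_u\tilde\Psi\|$, the choice of $\tau$ gives
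$$\Phi=\tilde\Phi(I+Z),\qquad\|Z\|,\ \|\partial_uZ\|\le\frac1{mQ}.$$

**Step 3: part 1.** The last display shows that $\Phi$ has rank $n$. Lemma A.3 gives $\partial_u\tilde\Phi=X\tilde\Phi+\tilde\Phi\tilde Y$. Then $\partial_u\Phi=X\Phi+\Phi Y$ with
$$Y=(I+Z)^{-1}\big(\tilde Y(I+Z)+\partial_uZ\big).$$
Any $\kappa\ge C\sqrt n\,\kappa_0$ suffices.

**Step 4: parts 2 and 3.** The map $\tilde{\mathbf g}=\tilde\Phi^+(\tilde\Phi\mathbf a_0-\mathbf y)$ is the last map in (9) divided by the determinant. So $\|\partial_u\tilde{\mathbf g}\|\le2\kappa_0\|\tilde{\mathbf g}\|$, and $\|\tilde{\mathbf g}\|$ stays within a factor $e^2$ of its initial value. At $\theta_0$,
$$\tilde\Phi\mathbf a_0-\mathbf y=\tilde\Phi\big[(I+Z)\Phi^+\mathbf r_0-Z\mathbf a_0\big],$$
so $\|\tilde{\mathbf g}(\theta_0)\|\le2\beta$. Then $\mathbf g=(I+Z)^{-1}(\tilde{\mathbf g}+Z\mathbf a_0)$ satisfies part 2.

If $\Phi(\theta)\mathbf a=\mathbf y$, then $\tilde\Phi\mathbf a_0-\mathbf y=\tilde\Phi[\mathbf a_0-(I+Z)\mathbf a]$ at $\theta$. Hence $\|\tilde{\mathbf g}(\theta)\|\le2\|\mathbf a-\mathbf a_0\|+1/m$. Part 3 follows from
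$$\|\Phi(\theta_0)^+\mathbf r_0\|\le\|\mathbf g(\theta_0)\|\le2\big(e^2\|\tilde{\mathbf g}(\theta)\|+1/m\big).\qquad\square$$

### A.5 A Perturbed Linear Recursion

Both convergence proofs reduce to the next lemma, in which the condition number plays no role.

**Lemma A.4.** *Let $\Lambda=\mathrm{diag}(\lambda_i)$ with $\frac12\ge\eta\lambda_1\ge\dots\ge\eta\lambda_n>0$, and let $16n^2\gamma\le\varepsilon\le\frac12$. Suppose that*

$$\|\mathbf z_{t+1}-(I-\eta\Lambda)\mathbf z_t\|\le\gamma\|\eta\Lambda\mathbf z_t\|\qquad\text{for }t<T.\tag{10}$$

*Put $\bar{\mathbf z}_t=(I-\eta\Lambda)^t\mathbf z_0$. Then $\sum_{t\le T}\|\eta\Lambda\mathbf z_t\|\le4n\|\mathbf z_0\|$, and for $t\le T$,*
$$|\mathbf z_t^\top\Lambda\mathbf z_t-\bar{\mathbf z}_t^\top\Lambda\bar{\mathbf z}_t|\le\frac{48n^2\gamma}\varepsilon\|\mathbf z_0\|^2\,\mathcal T((1-\varepsilon)t).$$

*Proof.* Normalize $\|\mathbf z_0\|=1$. Put $p_i=\eta\lambda_i$ and $q_i=(1-p_i)^{1-\varepsilon}$. Then $1-p_i+\varepsilon p_i/2\le q_i\le1-p_i/2$. We first show that, with $l=\max(i,j)$,

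$$p_j\sum_{\tau<t}(1-p_i)^{t-1-\tau}q_j^\tau\le\frac8\varepsilon\,\frac{p_l}{p_i}\,q_l^t.\tag{11}$$

We use $\sum_{\tau<t}a^{t-1-\tau}b^\tau\le\max(a,b)^t/|a-b|$ in three cases.

- If $j\ge i$, then $q_j-(1-p_i)\ge\varepsilon p_i/2$. This gives (11) with constant $2$ in place of $8$.
- If $j<i$ and $p_j\le4p_i$, bound $q_j$ by $q_i$ and use the case $j=i$.
- If $p_j>4p_i$, then $(1-p_i)-q_j\ge p_j/4$, and the left side is at most $4q_i^t$.

Next we prove by induction that $\|\eta\Lambda\mathbf z_t\|\le2\sum_jp_jq_j^t$. If this holds before time $t$, then unrolling (10) and using (11) gives

$$|z_{t,i}-\bar z_{t,i}|\le\frac{16n\gamma}\varepsilon\max_{l\ge i}\frac{p_l}{p_i}q_l^t.\tag{12}$$

Multiply by $p_i$ and sum over $i$ to get $\|\eta\Lambda(\mathbf z_t-\bar{\mathbf z}_t)\|\le\sum_jp_jq_j^t$. The same bound holds for $\|\eta\Lambda\bar{\mathbf z}_t\|$, which closes the induction. Summing over $t$ and using $1-q_j\ge p_j/2$ proves the first claim.

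For the second, note that $\sqrt{\lambda_i}\,p_l/p_i\le\sqrt{\lambda_l}$ when $l\ge i$. Write $\mathcal T$ for $\mathcal T((1-\varepsilon)t)$. By (12),
$$\|\Lambda^{1/2}(\mathbf z_t-\bar{\mathbf z}_t)\|\le16n^2\gamma\varepsilon^{-1}\sqrt{\mathcal T}\le\sqrt{\mathcal T}.$$
Also $\|\Lambda^{1/2}\bar{\mathbf z}_t\|\le\sqrt{\mathcal T}$. The claim follows by taking the difference of squares. □

In the next two proofs, $\gamma=\varepsilon^2/(100n^2B^2)$.

### A.6 Proof of Theorem 4.3

Apply Theorem 3.3 with $R=8nB$ and accuracy $\gamma/3$. The eigenvalue bound on the ball then follows from the min-max principle.

Write $J(\mathbf w_0)=V\Lambda^{1/2}U^\top$ and define $\mathbf z(\mathbf w)=\Lambda^{-1/2}V^\top\mathbf r(\mathbf w)$. Then $\|\mathbf z_0\|\le B$ and $\mathcal L=\frac12\mathbf z^\top\Lambda\mathbf z$. On the ball, $\|D\mathbf z-U^\top\|\le\gamma/3$. The gradient step is
$$\mathbf w_{t+1}-\mathbf w_t=-D\mathbf z(\mathbf w_t)^\top\eta\Lambda\mathbf z_t.$$

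Suppose $\mathbf w_0,\dots,\mathbf w_T$ lie in the ball. Integrating $D\mathbf z$ along each step and using $U^\top U=I$ gives (10) for $t<T$. Lemma A.4 gives $\sum_{t\le T}\|\mathbf w_{t+1}-\mathbf w_t\|\le8nB$, so $\mathbf w_{T+1}$ also lies in the ball.

Thus the whole path lies in the ball and has finite length. The second claim of Lemma A.4 gives the loss bound. □

### A.7 Proof of Theorem 4.4

Work on the event of Theorem 3.4. Condition 4.1 gives $\beta\le2B/\sqrt m$. Let $C_0$ be a sufficiently large constant and put $\alpha=\gamma/(C_0n)$. The width condition ensures that

$$C_0n^3\kappa^2\beta^2\le\alpha\gamma.\tag{13}$$

Define $H=\Phi^\top\Phi/m$ and $\mathbf e=\mathbf a-\mathbf a_0+\mathbf g(\theta)$, so that $\mathbf r=\Phi\mathbf e$. The output weights obey $\mathbf a_{t+1}-\mathbf a_t=-\eta H_t\mathbf e_t$. Let $\ell_t=\|\eta H_t\mathbf e_t\|$. We prove by induction on $T$ that

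$$\sum_{t<T}\ell_t\le8n\beta.\tag{14}$$

Assume (14) for a given $T$.

**Movement of the hidden layers.** For $t\le T$, as long as $\theta_t\in\mathcal B$, we have $\|\mathbf e_t\|\le Cn\beta$. By Theorem 3.4,

$$\partial_u\mathbf r=X\mathbf r+\Phi(Y\mathbf e+\partial_u\mathbf g).\tag{15}$$

Since $\|\mathbf r\|^2/m=\langle\mathbf e,H\mathbf e\rangle$ and $\Phi^\top\mathbf r/m=H\mathbf e$, this gives $|\partial_u\mathcal L|/m\le Cn\kappa\beta\|H\mathbf e\|$. Therefore

$$\|\theta_{t+1}-\theta_t\|\le Cn\kappa\beta\,\ell_t.\tag{16}$$

By (13) and (14), the polygonal path $\theta_0,\dots,\theta_T$ has length at most $Cn^2\kappa\beta^2\le\alpha/(16\kappa)$, and so never leaves $\mathcal B$. By (2), each nonzero eigenvalue of $H$ stays within a factor $e^{\alpha/4}$ of its initial value along this path.

**A moving eigenbasis.** Partition $[n]$ into groups by cutting between $i$ and $i+1$ whenever the initial eigenvalues satisfy $\lambda_i/\lambda_{i+1}>e^\alpha$. Treat the null space of $H$ as one more group. Along the path, eigenvalues in different groups differ by at least $\alpha/4$ times the larger one. So the spectral projectors $P_I$ of the groups vary smoothly.

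In the singular bases of the current $\Phi$, with current eigenvalues $\lambda_i'$,
$$(\partial_uH)_{ij}=\sqrt{\lambda_i'\lambda_j'}\,(X_{ij}+X_{ji})+\lambda_i'Y_{ij}+\lambda_j'Y_{ji},$$
where $X$ is padded with zeros. The nonzero entries of $\partial_uP_I$ are $(\partial_uH)_{ij}/(\lambda_i'-\lambda_j')$ for $i\in I$ and $j\notin I$, together with their transposes. Each such row $i\le n$ has norm at most $16\kappa/\alpha$. The null-space projector is the identity minus the others. Hence $\sum_I\|\partial_uP_I\|\le Cn\kappa/\alpha$.

We use the transport of Kato (1966, Section II.4). Along the path, solve $O'=AO$ from the identity, where $A=\sum_IP_I'P_I$. The matrix $A$ is antisymmetric and $[A,P_I]=P_I'$. So $O$ is orthogonal and $P_I=OP_I(\theta_0)O^\top$.

Write $\Phi(\theta_0)/\sqrt m=V\Lambda^{1/2}U^\top$ and put $U_t=O_tU$. Then

$$\|U_{t+1}-U_t\|\le Cn\kappa\alpha^{-1}\|\theta_{t+1}-\theta_t\|,\qquad H_t=U_t\Lambda_tU_t^\top,\tag{17}$$

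where $\Lambda_t$ is block diagonal. On each block, $\Lambda_t$ and $\Lambda$ both have the form $\lambda(I+O(n\alpha))$ for a common scalar $\lambda$. Consequently

$$\|(\Lambda_t-\Lambda)\Lambda^{-1}\|\le\gamma/2,\qquad(1-\gamma)\Lambda\preceq\Lambda_t\preceq(1+\gamma)\Lambda.\tag{18}$$

**Closing the induction.** Put $\mathbf z_t=U_t^\top\mathbf e_t$. Then $\mathbf z_0=\Lambda^{-1/2}V^\top\mathbf r_0/\sqrt m$, so $\|\mathbf z_0\|\le\min(\beta,B/\sqrt m)$. By (18), $\ell_t\le2\|\eta\Lambda\mathbf z_t\|$. For $t<T$,
$$\mathbf z_{t+1}=(I-\eta\Lambda_t)\mathbf z_t+U_t^\top\big(\mathbf g(\theta_{t+1})-\mathbf g(\theta_t)\big)+(U_{t+1}-U_t)^\top\mathbf e_{t+1}.$$

By (16), (17) and (13), the last two terms have total norm at most $Cn^3\kappa^2\beta^2\alpha^{-1}\ell_t\le\gamma\ell_t/4$. Together with (18), this proves (10). Lemma A.4 gives $\sum_{t\le T}\ell_t\le8n\beta$, which is (14) for $T+1$.

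**Conclusion.** By (14) and (16), the iterates converge. The eigenvalue bound was shown above. We have
$$2\mathcal L(\mathbf w_t)=m\,\mathbf z_t^\top\Lambda_t\mathbf z_t,\qquad\|(I-\eta G)^t\mathbf r_0\|^2=m\,\bar{\mathbf z}_t^\top\Lambda\bar{\mathbf z}_t.$$
By Lemma A.4 and (18), these differ by at most $(48n^2/\varepsilon+4)\gamma B^2\,\mathcal T((1-\varepsilon)t)$. The prefactor is at most $\varepsilon$.

At the limit $\mathbf r=0$, so the first term of (15) vanishes. The hidden-layer Jacobian $J_\theta$ then satisfies $\|J_\theta^\top\mathbf c\|\le Cn\kappa\beta\|\Phi^\top\mathbf c\|$ for all $\mathbf c$. By (13),
$$G(\mathbf w_\infty)\preceq K(\mathbf w_\infty)/m\preceq(1+\gamma)G(\mathbf w_\infty).$$
This proves the last assertion. □

### A.8 Proof of Corollary 4.6

Given the hidden parameters, the initial output is $\mathbf f_0\sim N(0,G)$. So $\mathbf f_0^\top G^{-1}\mathbf f_0\le n/\delta$ except with probability $\delta$, whenever $G\succ0$. Since $K\succeq G$ in the NTK parameterization, it remains in both cases to bound $\mathbf y^\top G^{-1}\mathbf y$.

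For smooth labels, Lemma 3.1 and Theorem 3.3 give
$$|\mathbf c^\top\mathbf y|\le A(2\sqrt nA)^n\|\mathbf c\|_*\le A^{n+1}e^{n^C}(\mathbf c^\top G\mathbf c)^{1/2}\qquad\text{for all }\mathbf c.$$
Thus Theorem 4.3 applies with $B=A^{n+1}e^{n^C}+\sqrt{n/\delta}$.

For the teacher, let $\phi_i\in\mathbb R^n$ be the output vector of its $i$-th neuron. On the event $G\succ0$, put $\tau_i=\phi_i^\top(\Phi\Phi^\top)^{-1}\phi_i$. The leverage score of the last column of $[\Phi,\phi_i]$ is then $\tau_i/(1+\tau_i)$. The $m+1$ columns are exchangeable and their leverage scores sum to at most $n$. So this score has mean at most $n/m$.

Except with probability $\delta$, therefore, $\sum_i\tau_i/(1+\tau_i)\le Nn/(m\delta)\le\frac12$. In that case every $\tau_i\le1$, and
$$\mathbf y^\top G^{-1}\mathbf y\le m\|\alpha\|^2\sum_i\tau_i\le2Nn/\delta.$$
Apply Theorem 4.4, conditionally on the teacher, with $B=3\sqrt{Nn/\delta}$. □
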